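\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\def\Rb{\mathbb R}\def\Eb{\mathbb E}\def\Pb{\mathbb P}\def\Lb{\mathbb L}
\def\Sc{\mathcal S}\def\Bc{\mathcal B}\def\Hc{\mathcal H}\def\Ic{\mathcal I}
\def\Dc{\mathcal D}\def\Ec{\mathcal E}\def\Gc{\mathcal G}\def\Tc{\mathcal T}
\def\eps{\epsilon}\def\tr{\operatorname{tr}}\def\sgn{\operatorname{sgn}}
\def\wS{\widehat S}\def\wt{\widehat\theta}\def\wL{\widehat\Lambda}\def\wSig{\widehat\Sigma}

\begin{document}
\title{\Large\bf Sparse factor models of ultra-high dimension: optimal rates and the tuning range of the penalized likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the SCAD or MCP penalized Gaussian quasi-likelihood estimator of a factor model with $p$ variables, $n$ observations and $s$ non-zero loadings. Poignard and Terada obtained the sup-norm rate $p\sqrt{s\log(p)/n}$ for a local minimizer, and recovered the zero loadings when $p^3s\log(p)=o(n)$. Under a non-collinearity condition, which random loadings satisfy on every support, we obtain the minimax rate $\sqrt{\log(p)/n}$, sign recovery and an oracle linear expansion. The dimension may be exponential in a power of $n$, $s$ is unrestricted, and the factors may have any mixture of strengths. When the true loading matrix is the sparsest rotation, we also prove that this estimator is the global minimizer for all tuning parameters such that $\max(\sqrt{\log(p)/n},\sqrt p/n)\ll\gamma\ll1/\sqrt s$. None of these three bounds can be improved in order.
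\end{abstract}

\section{Introduction}

Factor analysis describes the variance-covariance matrix of $p$ variables through a small number $m$ of latent factors, by writing $\Sigma^*=\Lambda^*\Lambda^{*\top}+\Psi^*$ with $\Lambda^*\in\Rb^{p\times m}$ and $\Psi^*$ diagonal. For diverging $p$, the likelihood theory of \citet{BL} assumes that every factor is pervasive, as do the uniform results of \citet{ZBC} on principal components. \citet{FYZ} allow weaker factors, provided that their signal-to-noise ratio diverges.

When $\Lambda^*$ is sparse, one factor may drive a handful of variables and another one most of them, and the zeros appear only in the right rotation. \citet{UY} estimate sparse loadings under diverging factor strengths and a diagonal $\Lambda^{*\top}\Lambda^*$. \citet{BBNW} allow correlated factors and obtain support recovery and the sup-norm rate $\sqrt{\log(p\vee n)/n}$ with a moment method. They require two pure variables per factor, that is, variables loading on that factor alone. Another approach is to rotate a preliminary estimator, as in \citet{LWCM} and \citet{DP}. In this line, \citet{CCOX} prove oracle inference for a local solution of a folded concave rotation. They assume that the responses are conditionally independent and that the pure variables of each factor outnumber every group of nearly parallel non-pure rows.

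Folded concave penalization of the likelihood was proposed for this problem by \citet{HY}. The work closest to ours is its analysis in diverging dimension by \citet{PT}, hereafter PT. Let $n$ be the sample size, $s$ the number of non-zero loadings and $\gamma$ the tuning parameter. When the penalty is flat at the non-zero loadings, Theorems 3.1 and 3.2 of PT provide a local minimizer $\wt$ such that
\begin{equation}\label{PTrate}
\|\wt-\theta^*\|_\infty=O_p\big(p\sqrt{s\log(p)/n}\big),\qquad\theta^*=(\Lambda^*,\Psi^*).
\end{equation}
It recovers the zeros if $\sqrt{p^3s\log(p)/n}\ll\gamma\ll1$. For $s\asymp p$, this requires $p^4\log(p)=o(n)$.

In this paper, we keep the criterion of PT and their mixing framework, in which the errors are only uncorrelated. Our contributions are the following.
\begin{itemize}
\item Under a non-collinearity condition, we remove every power of $p$ and $s$ from \eqref{PTrate} and from the condition on $\gamma$. The resulting rate is minimax, and the estimator is asymptotically linear. No factor strength has to diverge, and only one pure variable is needed in total.
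\item Without this condition, we obtain the rate $s/\sqrt n+\sqrt{\log(p)/n}$, for both the Gaussian and the least squares losses.
\item We find the range of $\gamma$ in which the \emph{global} minimizer of the Gaussian criterion is sparsistent. In the worst case, it is non-empty only when $s\log(p)\lesssim n$ and $sp\lesssim n^2$. Beyond these limits, an optimal local minimizer still exists, but it need not be the global one.
\end{itemize}
We construct the estimator on the true support by a fixed point argument in sup norm, as \citet{RWRY} and \citet{FLv} do in other models. Their bounds involve the $\ell_\infty$ operator norm of the inverse Hessian. Here this norm is at least of order $s$, because the likelihood has bounded curvature along the rescaling of a whole column of $\Lambda^*$. Our main tool, Lemma \ref{key}, shows that the linear map from the sample covariance to the estimator is nevertheless bounded in sup norm. For global solutions of concave penalized regression, see \citet{ZZ}.

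Section \ref{sec2} sets out the model and the criterion, Section \ref{sec3} states the results, and Section \ref{sec4} discusses their limits. The Appendices contain the preliminary results, the proofs and the derivative formulas.

\medskip
\noindent\textbf{\emph{Notations.}} The spectral, Frobenius and entrywise maximum norms are $\|A\|_s$, $\|A\|_F$ and $\|A\|_{\max}$. We set $|A|_1=\sum_{i,j}|A_{ij}|$ and $\langle A,B\rangle=\tr(A^\top B)$. For index sets $I,I'$, $A_I$ consists of the rows in $I$, and $A_{II'}$ is the $I\times I'$ block. For a set $\Sc$ of index pairs, $A_\Sc$ is $A$ with the other entries set to zero. $\mathcal O(m)$ is the orthogonal group. The constants $c,C>0$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the constants of the model and of the assumptions. For matrices, $O(\cdot)$ is meant entrywise. ``With probability approaching one'' is written w.p.a.1.

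\section{The framework}\label{sec2}

We observe $X_t=\Lambda^*F_t+\eps_t\in\Rb^p$ for $t=1,\dots,n$. The number of factors $m$ is fixed. Everything else may depend on $n$, and we drop this index.

\begin{assumption}\label{a1}
The process $(F_t,\eps_t)$ is strictly stationary and centered, with $\Eb[F_tF_t^\top]=I_m$, $\Eb[\eps_tF_t^\top]=0$ and $\Eb[\eps_t\eps_t^\top]=\Psi^*$ diagonal. For some constants $\varrho\in(0,1]$ and $b_1,b_2>0$, each coordinate $\xi$ of $(F_t,\eps_t)$ satisfies $\Pb(|\xi|>x)\le\exp(1-(x/b_1)^\varrho)$, and the strong mixing coefficients satisfy $\alpha(k)\le\exp(-b_2k^\varrho)$. Moreover, $p\to\infty$ and $\log(p)^{6/\varrho}=o(n)$.
\end{assumption}

For $p\to\infty$, this follows from Assumptions 1--2 of PT and the growth condition in their Theorem 3.1. We set
\[
\delta=\sqrt{\log(p)/n},\qquad \wS=\frac1n\sum_{t=1}^nX_tX_t^\top,\qquad\eta=\|\wS-\Sigma^*\|_{\max},
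\]
and define $\wS_{FF}$, $\wS_{\eps F}$ and $\wS_{\eps\eps}$ in the same way as $\wS$.

A parameter is a pair $\theta=(\Lambda,\Psi)$, where $\Lambda$ has rows $\lambda_j^\top$ and $\Psi=\mathrm{diag}(\psi_1,\dots,\psi_p)$. We write $\Sigma=\Lambda\Lambda^\top+\Psi$ and $\Omega=\Sigma^{-1}$. In the parameter space $\Theta$, the matrix $\Lambda$ is arbitrary and $\psi_j\ge\underline\psi$, for a constant $\underline\psi>0$. The criterion is that of PT divided by $n$:
\begin{equation}\label{crit}
\Lb^{\rm pen}(\theta)=\Lb(\theta)+P(\Lambda),\qquad P(\Lambda)=\sum_{j,k}\varphi(|\lambda_{jk}|).
\end{equation}
Unless stated otherwise, $\Lb$ is the Gaussian loss $\tr(\wS\Omega)+\log\det\Sigma$. The least squares loss is $\|\wS-\Sigma\|_F^2$. The function $\varphi$ is the SCAD of \citet{FL} or the MCP of \citet{Z}, with tuning parameter $\gamma$ and fixed shape parameter $a$. We use only its continuity and the properties
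\begin{equation}\label{pen}
\varphi'(0+)=\gamma,\quad\varphi(x)\le\gamma x,\quad\varphi(x)\asymp\min(\gamma x,\gamma^2),\quad\varphi(x)=\bar\varphi\ \text{ for }x\ge a\gamma.
\end{equation}
In particular, $\bar\varphi\asymp\gamma^2$ and $\gamma x\lesssim\varphi(x)+x^2$.

The support is $\Sc=\{(j,k):\lambda^*_{jk}\ne0\}$, with $s=|\Sc|$. The support of column $k$ is $\Sc_k$, with $s_k=|\Sc_k|$, and $J=\bigcup_k\Sc_k$ is the set of non-zero rows. We put $\Sc_0=\emptyset$ and
\[
s_{lk}=|\Sc_l\setminus\Sc_k|,\qquad\Bc(r)=\{\theta:\Lambda_{\Sc^c}=0,\ \|\theta-\theta^*\|_\infty\le r\}.
\]
Let $\Hc\simeq\Rb^{s+p}$ be the space of directions $h=(\Delta,D)$ with $\Delta_{\Sc^c}=0$ and $D$ diagonal, and let $\nabla_\Hc$ be the gradient along $\Hc$. At a point $\theta$, define
\[
\dot\Sigma_h=\Delta\Lambda^\top+\Lambda\Delta^\top+D,\qquad\Ic_\theta(h,h')=\tr(\Omega\dot\Sigma_h\Omega\dot\Sigma_{h'}).
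\]
The matrix $\Ic_\theta$ is twice the Fisher information of the Gaussian model with known zeros.

\section{Asymptotic properties}\label{sec3}

\begin{assumption}\label{a2}
There are constants $\kappa,c_L>0$, with $\kappa^{-2}>\underline\psi$, such that:
\begin{itemize}
\item[(i)] $\|\lambda_j^*\|_2\le\kappa$ and $\kappa^{-2}\le\psi_j^*\le\kappa^2$ for all $j$;
\item[(ii)] for each $j$, there are disjoint sets $I,I'$ of $m$ rows, neither containing $j$, with $|\det\Lambda_I^*|\ge c_L$ and $|\det\Lambda^*_{I'}|\ge c_L$;
\item[(iii)] for some ordered set $T$ of $m$ rows, $\Lambda_T^*$ is lower triangular with diagonal entries at least $c_L$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{a3}
$\min_{(j,k)\in\Sc}|\lambda^*_{jk}|\ge(a+1)\gamma$.
\end{assumption}

Assumption \ref{a2} collects Assumptions 4, 8 and 9 of PT, with the positivity of the diagonal in (iii) made uniform in $n$. Part (ii) is the condition of \citet{AR}. Assumption \ref{a3} is, with a margin, the case where the penalty bias $A_n$ of PT vanishes. PT minimize over loading matrices that contain a triangular block. Our estimators lie in that set, so the results also hold under their restriction.

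Our first result needs nothing more.

\begin{theorem}\label{t1}
Suppose Assumptions \ref{a1}--\ref{a3} hold, and let $u_n=\sqrt{s(s+\log p)/n}$. Assume $u_n=o(\gamma)$ for the Gaussian loss, or $\sqrt s\,u_n=o(\gamma)$ for the least squares loss. Then w.p.a.1, \eqref{crit} has a local minimizer $\wt$ with $\sgn\wL=\sgn\Lambda^*$, and
\[
\|\wt-\theta^*\|_\infty=O_p\big(s/\sqrt n+\delta\big).
\]
\end{theorem}

To remove $s$ as well, we ask that the columns of $\Lambda^*$ be far from collinear, both overall and on the rows where a given column vanishes.

\begin{assumption}\label{a4}
There is a constant $c_R>0$ such that, for $k=0,\dots,m$ and all $v\in\Rb^m$,
\[
\|v\|_2^2+\sum_{j\notin\Sc_k}(\lambda_j^{*\top}v)^2\ge c_R\sum_{l=1}^ms_{lk}v_l^2.
\]
\end{assumption}

This assumption does not restrict the support. On any support, it holds with probability as close to one as desired when the non-zero loadings are drawn independently from a fixed, bounded, non-degenerate law, as in the simulations of PT (Lemma \ref{suff}). The factor strengths are then of the orders $s_1,\dots,s_m$, and each $s_k$ may lie anywhere between $3$ and $p$. The assumption does exclude a long column in which almost all the non-zero entries tend to zero.

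\begin{theorem}\label{t2}
Suppose Assumptions \ref{a1}--\ref{a4} hold and $\delta=o(\gamma)$. There is a constant $r>0$ such that, w.p.a.1, the equation $\nabla_\Hc\Lb=0$ has exactly one solution $\wt$ in $\Bc(r)$. It has the following properties.
\begin{itemize}
\item[(i)] W.p.a.1, $\wt$ is a strict local minimizer of \eqref{crit} on $\Theta$, and $\sgn\wL=\sgn\Lambda^*$.
\item[(ii)] We have
\[
\|\wt-\theta^*\|_\infty=O_p\Big(\sqrt{\frac{\log p}n}\Big),\qquad\|\wL-\Lambda^*\|_{\max}=O_p\Big(\sqrt{\frac{\log s}n}\Big),
\]
and $\|\wSig-\Sigma^*\|_F=O_p\big(s\sqrt{\log(s)/n}+\sqrt{p/n}\big)$.
\item[(iii)] $\|\wt-\theta^*+\Ic_{\theta^*}^{-1}\nabla_\Hc\Lb(\theta^*)\|_\infty=O_p(\log(p)/n)$. If the $X_t$ are independent and Gaussian, then for any sequence of coordinates $i$ of $\Hc$,
\[
\sqrt n\,\{2(\Ic_{\theta^*}^{-1})_{ii}\}^{-1/2}(\wt_i-\theta_i^*)\xrightarrow{d}\mathcal N(0,1).
\]
\item[(iv)] The GLS estimator $\widehat F_t=(\wL^\top\widehat\Psi^{-1}\wL)^{-1}\wL^\top\widehat\Psi^{-1}X_t$ satisfies, for each $t$ and $k$, $\widehat F_{t,k}-F_{t,k}=O_p\big(s_k^{-1/2}+\sqrt{\log(s)/n}\big)$.
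\end{itemize}
\end{theorem}

The variance in (iii) is the Cram\'er--Rao bound of the model with known zeros. By (iv), a factor is consistently estimated as soon as its own support diverges. PT require all the factors to have a common strength $p^\nu$ with $\nu>1/2$.

The two sup-norm rates in (ii) are minimax over $\Bc(r)$, hence even when the support is known. Indeed, for independent Gaussian data, moving one coordinate of $\theta^*$ by a small $x$ gives a Kullback--Leibler divergence of at most $Cnx^2$. Fano's lemma, applied to the $p$ variances or to the $s$ loadings, then gives the lower bounds $c\delta$ and $c\sqrt{\log(s)/n}$. For bounded $s$, the two-point bound suffices.

\medskip
We turn to the global minimizer. A triangular block does not identify $\Lambda^*$ globally, since any $m$ independent rows become triangular after a rotation. We therefore assume that $\Lambda^*$ is the sparsest rotation, with a margin. For $\tau=\tau_n>0$ and $R\in\mathcal O(m)$, let
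\[
\mathrm{lost}(R)=|\{(j,k)\in\Sc:|(\Lambda^*R)_{jk}|\le\tau\}|,\qquad\mathrm{new}(R)=|\{(j,k)\notin\Sc:|(\Lambda^*R)_{jk}|>\tau\}|.
\]

\begin{assumption}\label{a5}
For some constant $c_0\in(0,1)$, the columns of every $R\in\mathcal O(m)$ can be permuted so that $\mathrm{lost}(R)\le(1-c_0)\,\mathrm{new}(R)$.
\end{assumption}

\begin{assumption}\label{a6}
Either $p^2=o(n)$, or $\Pb(|v^\top(\wS_{\eps\eps}-\Psi^*)v|>x)\le2\exp(-cn\min(x,x^2))$ for all unit vectors $v$ and all $x>0$.
\end{assumption}

Lemma \ref{suff} verifies Assumption \ref{a5}, with constant $\tau$, for overlapping blocks of arbitrary and unequal sizes. The inequality in Assumption \ref{a6} is Bernstein's inequality when the $\eps_t$ are independent sub-Gaussian vectors. It is the Hanson--Wright inequality when $(\eps_t)$ is Gaussian with bounded spectral density.

\begin{theorem}\label{t3}
Suppose Assumptions \ref{a1}, \ref{a2} and \ref{a4}--\ref{a6} hold, and
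\begin{equation}\label{window}
\max\Big(\sqrt{\frac{\log p}n},\frac{\sqrt p}n\Big)=o(\gamma),\qquad\gamma=o\Big(\frac\tau{\sqrt s}\Big).
\end{equation}
Then Theorem \ref{t2} applies. W.p.a.1, the global minimizers of \eqref{crit} on $\Theta$ are exactly $\wt$ and its images under permutations and sign changes of the columns of $\wL$.
\end{theorem}

A single model shows that each bound in \eqref{window} is needed. Take $m=2$ and independent Gaussian $(F_t,\eps_t)$ with $\Psi^*=I_p$, where $\log(p)^6=o(n)$. For an integer $q\ge3$ with $q=o(p)$, let the non-zero rows of $\Lambda^*$ be
\begin{equation}\label{ex}
3q\text{ copies of }(1,0),\qquad q\text{ copies of }(0,1),\qquad2q\text{ copies of }(1,1).
\end{equation}
Then $s=8q$. We take $\underline\psi<1/2$.

\begin{theorem}\label{t4}
Model \eqref{ex} satisfies Assumptions \ref{a1}, \ref{a2} and \ref{a4}--\ref{a6} with $\tau=1/4$. There is a constant $r_1>0$ such that, for any $\gamma\to0$, the following hold w.p.a.1.
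\begin{itemize}
\item[(i)] If $\gamma=o(\delta)$, then $\Bc(r_1)$ contains no local minimizer of \eqref{crit}. For the least squares loss, the same is true whenever $\gamma=o(s\delta)$.
\item[(ii)] If $\gamma=o(\sqrt p/n)$ or $s\gamma^2\to\infty$, then $\Bc(r_1)$ contains no global minimizer of \eqref{crit}.
\end{itemize}
\end{theorem}

An estimator that is consistent in sup norm and recovers the zeros lies in $\Bc(r_1)$ w.p.a.1. Hence, if $s\log(p)/n\to\infty$ or $sp/n^2\to\infty$, no sequence $\gamma\to0$ makes the global minimizer sparsistent in this model. Part (i) also shows that Theorem \ref{t2} is false for the least squares loss.

The two failures in (ii) have a common cause: a fixed invertible transformation of the factors changes the Gaussian loss by a bounded amount, however strong they are. If $s\gamma^2\to\infty$, the criterion therefore prefers a sparser \emph{oblique} rotation. If $\gamma\ll\sqrt p/n$, it shrinks all the loadings, which makes it cheap to fit noise in the zero rows.

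\section{Discussion and conclusion}\label{sec4}

The penalized Gaussian likelihood has a local minimizer that recovers the sparse loadings at the minimax rate, with no polynomial restriction on $p$ or $s$. Its global minimizer does so in the range \eqref{window}, which is sharp in order over the models with constant $\tau$.

Several questions remain. We do not prove that Assumption \ref{a4} is necessary, nor that the rate of Theorem \ref{t1} is optimal without it. We do not treat non-zero loadings below $(a+1)\gamma$, which give rise to the term $A_n$ in PT. We also give no guarantee that a particular algorithm finds $\wt$. Theorem \ref{t4} shows that, in very high dimension, choosing among local solutions by the value of the criterion can select the wrong one.

\appendix
\section{Preliminary results}

\begin{lemma}\label{dev}
Under Assumptions \ref{a1} and \ref{a2}, the following hold.
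\begin{itemize}
\item[(i)] W.p.a.1, the matrices $\wS_{FF}-I_m$, $\wS_{\eps F}$, $\wS_{\eps\eps}-\Psi^*$ and $\wS-\Sigma^*$ are $O(\delta)$. Moreover, $\eta_J:=\|(\wS-\Sigma^*)_{JJ}\|_{\max}=O_p(\sqrt{\log(s)/n})$.
\item[(ii)] Each entry of these four matrices has fourth moment $O(n^{-2})$.
\item[(iii)] If Assumption \ref{a6} holds and $\delta+\sqrt p/n=o(\gamma)$, then uniformly in $x\in\Rb^p$,
\[
|x^\top(\wS_{\eps\eps}-\Psi^*)x|\le o_p(1)\,\|x\|_2(\gamma\|x\|_1+\|x\|_2).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Each entry has the form $Z/n$, where $Z$ is a sum of $n$ centered, strongly mixing products with tail exponent $\varrho/2$. Theorem 1 of \citet{MPR}, used as in \citet{FLM}, gives
\[
\Pb(|Z|\ge x)\le n\exp(-cx^{\varrho/3})+2\exp(-cx^2/n),\qquad x\ge\sqrt n.
\]
Since $\log(np)=o(n^{\varrho/6})$, union bounds over all the entries, or over those in $J\times J$, give (i). The Rosenthal inequality for strongly mixing sequences \citep[Section 1.4]{D} gives $\Eb[Z^4]\lesssim n^2$, which is (ii).

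For (iii), put $E=\wS_{\eps\eps}-\Psi^*$. If $p^2=o(n)$, then $\|E\|_F=o_p(1)$ by (ii). Otherwise, let $e_k$ be the largest spectral norm of a $k\times k$ principal submatrix of $E$, and let $y_k=k\log(ep/k)\ge\max(k,\log p)$. There are at most $e^{y_k}$ supports of size $k$, and the unit sphere of each has a $1/4$-net of size $9^k$. Therefore
\[
\Pb\big(e_k>C(\sqrt{y_k/n}+y_k/n)\big)\le2e^{-2y_k}\le2p^{-2}.
\]
As $y_k\le k\log(ep)$ and $y_k\le2\sqrt{kp}$, w.p.a.1 we have $e_k\lesssim\sqrt k(\delta+\sqrt p/n)$ for all $k$.

Given $x\ne0$, take $k=\lceil\|x\|_1^2/\|x\|_2^2\rceil$. As in \citet{CRT}, split $x$ into blocks of $k$ coordinates in order of decreasing magnitude. The $\ell_2$ norms of the blocks sum to at most $\|x\|_2+\|x\|_1/\sqrt k\le2\|x\|_2$. Thus $|x^\top Ex|\le4e_{\min(2k,p)}\|x\|_2^2\lesssim(\delta+\sqrt p/n)\|x\|_1\|x\|_2$.
\end{proof}

Lemmas \ref{ident}--\ref{key} are deterministic. Fix a small constant $r_0>0$ such that every point of $\Bc(r_0)$ is interior to $\Theta$ and satisfies Assumption \ref{a2}, with other constants. Assumption \ref{a4}, when it is in force, also extends to $\Bc(r_0)$ with the same sets $\Sc_k$, because
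\[
\sum_{j\notin\Sc_k}\big((\lambda_j-\lambda_j^*)^\top v\big)^2\le mr_0^2\sum_ls_{lk}v_l^2.
\]
To \emph{standardize} at $\theta\in\Bc(r_0)$ is to replace $X_t$ by $\Psi^{-1/2}X_t$, and to transform all parameters and directions accordingly. This turns $\Psi$ into $I_p$. It preserves supports, the form $\Ic$ and differences of Gaussian losses. It changes the norms, $P$ and the constants in the assumptions by bounded factors. At a standardized point, we write
\[
V=(I_m+\Lambda^\top\Lambda)^{-1},\qquad B=V\Lambda^\top=\Lambda^\top\Omega,\qquad M=B\Lambda=I_m-V.
\]
Then $\Omega=I_p-\Lambda B$, $\|\Omega\|_s\le1$ and $\|\Omega^{1/2}\Lambda\|_s\le1$. Since $\Lambda_T$ has a bounded inverse, $cI_m\preceq M\preceq I_m$.

The next lemma is a dimension-free Lipschitz form of the strong identifiability of \citet{K}. The identity in its proof goes back to \citet{AR}.

\begin{lemma}\label{ident}
Let $\theta^\circ$ satisfy Assumption \ref{a2}, and let $x\ge0$ be below a small constant.
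\begin{itemize}
\item[(i)] If $\|\Sigma-\Sigma^\circ\|_{\max}\le x$, then $\Psi=\Psi^\circ+O(x)$ and $\Lambda=\Lambda^\circ R+O(x)$ for some $R\in\mathcal O(m)$. If $\Lambda_T$ is lower triangular with a positive diagonal, we may take $R=I_m$.
\item[(ii)] Let $A$ be an $m\times m$ matrix such that $AA^\top=I_m+O(x)$ and the entries of $\Lambda_T^\circ A$ above the diagonal are $O(x)$. Then $A=I_m+O(x)$ after sign changes of its columns.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Fix $j$ and the corresponding sets $I,I'$. The matrix $\Sigma^\circ_{II'}=\Lambda^\circ_I\Lambda_{I'}^{\circ\top}$ has a bounded inverse, and hence so has $\Sigma_{II'}=\Lambda_I\Lambda_{I'}^\top$. Consequently $\psi_j=\Sigma_{jj}-\Sigma_{jI'}\Sigma_{II'}^{-1}\Sigma_{Ij}=\psi_j^\circ+O(x)$, and $\Lambda\Lambda^\top=\Lambda^\circ\Lambda^{\circ\top}+O(x)$. The Cholesky factor $L$ of $\Lambda_T\Lambda_T^\top$ is therefore $\Lambda_T^\circ+O(x)$. The matrix $R=L^{-1}\Lambda_T$ is orthogonal, and $\Lambda R^\top=(\Lambda\Lambda_T^\top)L^{-\top}=\Lambda^\circ+O(x)$. In the triangular case, $L=\Lambda_T$.

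(ii) Multiplying by $(\Lambda_T^\circ)^{-1}$ shows that $A=A'+O(x)$ with $A'$ lower triangular. After sign changes, $A'$ is the Cholesky factor of $A'A'^\top=I_m+O(x)$.
\end{proof}

\begin{lemma}\label{coer}
Standardize at $\theta^\circ\in\Bc(r_0)$. If $z=\|\Omega^{\circ1/2}(\Sigma-\Sigma^\circ)\Omega^{\circ1/2}\|_F$ is below a small constant, then $\Sigma=\Sigma^\circ+O(z)$, and we can write $\Lambda=(\Lambda^\circ+\Xi)A$ with
\begin{equation}\label{coer1}
\|\Xi\|_F+\|AA^\top-I_m\|_F+\|\Psi-I_p\|_F\lesssim z.
\end{equation}
Moreover, every $h=(\Delta,D)\in\Hc$ satisfies
\begin{equation}\label{coer2}
\|h\|_\infty+\|D\|_F+\|\Omega^{\circ1/2}\Delta\|_F\lesssim\Ic_{\theta^\circ}(h,h)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
The diagonal of $\Sigma^\circ$ is bounded, so $\Sigma=\Sigma^\circ+O(z)$. By Lemma \ref{ident}, $D_0=\Psi-I_p$ is $O(z)$. Let $\Pi'$ project onto the orthogonal complement of the columns of $\Lambda$ and $\Lambda^\circ$. Then $\|\Pi'D_0\Pi'\|_F\le z$, while $D_0-\Pi'D_0\Pi'$ has rank at most $4m$ and spectral norm $O(z)$. Thus $\|D_0\|_F\lesssim z$, and $G=\Lambda\Lambda^\top-\Lambda^\circ\Lambda^{\circ\top}$ satisfies $\|\Omega^{\circ1/2}G\Omega^{\circ1/2}\|_F\lesssim z$.

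Let $\Pi$ project onto the orthogonal complement of the columns of $\Lambda^\circ$, and write $\Lambda=\Lambda^\circ A+\Pi\Lambda$. With $B$ and $M$ computed at $\theta^\circ$, the matrices
\[
BGB^\top=M(AA^\top-I_m)M,\qquad\Pi GB^\top=\Pi\Lambda A^\top M
\]
have Frobenius norm $O(z)$. This gives \eqref{coer1} with $\Xi=\Pi\Lambda A^{-1}$.

Now take $\theta=\theta^\circ+th$ with $t>0$ small. Lemma \ref{ident} gives $t\|h\|_\infty\lesssim z$. The rows $T$ of the identity $t\Delta=\Lambda^\circ(A-I_m)+\Xi A$ give $A-I_m=O(z)$, and hence $t\|\Omega^{\circ1/2}\Delta\|_F\lesssim z$. Since $z/t\to\Ic_{\theta^\circ}(h,h)^{1/2}$ as $t\to0$, \eqref{coer2} follows.
\end{proof}

\begin{lemma}\label{graded}
Let $G$ be a symmetric matrix of fixed size, and let $N_i>0$. If $|G_{ii'}|\lesssim\min(N_i,N_{i'})$ and $G\succeq c\,\mathrm{diag}(N_i)$, then $|(G^{-1})_{ii'}|\lesssim1/\max(N_i,N_{i'})$.
\end{lemma}

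\begin{proof}
The matrix $\mathrm{diag}(N_i)^{-1}G$ has bounded entries and a determinant bounded below. Its inverse $G^{-1}\mathrm{diag}(N_i)$ is therefore bounded. We conclude by the symmetry of $G^{-1}$.
\end{proof}

Under Assumption \ref{a4}, at a standardized point of $\Bc(r_0)$, this lemma gives
\begin{equation}\label{Vk}
\Big|\Big[\Big(I_m+\sum_{j\notin\Sc_k}\lambda_j\lambda_j^\top\Big)^{-1}\Big]_{ll'}\Big|\lesssim\frac1{1+\max(s_{lk},s_{l'k})},\qquad k=0,\dots,m.
\end{equation}
The case $k=0$ bounds $V$. The weights $w_j=\sum_{l:j\in\Sc_l}1/s_l$ sum to $m$, so that
\begin{equation}\label{B1}
|V_{kl}|\lesssim\frac1{\max(s_k,s_l)},\qquad|B_{kj}|\lesssim w_j,\qquad|B|_1\lesssim1,\qquad\|\Omega x\|_1\lesssim\|x\|_1.
\end{equation}
The last bound uses $\Omega=I_p-B^\top\Lambda^\top$.

\begin{lemma}\label{key}
Suppose Assumptions \ref{a2} and \ref{a4} hold, and standardize at $\theta\in\Bc(r_0)$. For a coordinate $i$ of $\Hc$, define $g=(\Delta,D)\in\Hc$ by $\Ic_\theta(g,h)=h_i$ for all $h\in\Hc$. Then $Y=Y_i=\Omega\dot\Sigma_g\Omega$ satisfies $|Y|_1\lesssim1$. More precisely, for some $p\times m$ matrix $\widetilde W$,
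\[
Y=D+\widetilde WB+B^\top\widetilde W^\top,\qquad\|g\|_\infty+|D|_1+|\widetilde W|_1+|Y\Lambda|_1\lesssim1.
\]
\end{lemma}

\begin{proof}
By \eqref{coer2}, $\Ic_\theta(g,g)=g_i\lesssim\Ic_\theta(g,g)^{1/2}$. Hence $\Ic_\theta(g,g)$ is bounded, and so are $\|g\|_\infty$, $\|Y\|_F$, $B\Delta$ and $\Lambda^\top Y\Lambda$. Put $G=Y\Lambda$. The definition of $g$ reads $2\langle G,\Delta'\rangle+\langle Y,D'\rangle=h_i$ for all $h=(\Delta',D')\in\Hc$. Therefore
\begin{equation}\label{normal}
2|G_\Sc|_1+\sum_j|Y_{jj}|=1.
\end{equation}
We also have
\begin{equation}\label{Yexp}
Y=\Omega\Delta B+B^\top\Delta^\top\Omega+\Omega D\Omega,\qquad G=\Omega\Delta M+B^\top(B\Delta)^\top+\Omega DB^\top.
\end{equation}

\emph{Bound on $D$.} The matrix $Y-D$ has rank at most $4m$ and bounded spectral norm. Its nuclear norm dominates $\sum_j|Y_{jj}-D_{jj}|$, so \eqref{normal} gives $|D|_1\lesssim1$.

\emph{Bound on $G$.} Substituting $\Omega=I_p-\Lambda B$ and $B^\top=\Lambda V$ in \eqref{Yexp}, we get
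\[
GM^{-1}=\Delta+\Lambda A+DB^\top M^{-1},\qquad A=-B\Delta+\{V(B\Delta)^\top-BDB^\top\}M^{-1}=O(1).
\]
Let $Z_j=\{k:(j,k)\notin\Sc\}$. Let $H_j$ be the inverse of $(M^{-1})_{Z_jZ_j}$, padded with zeros to size $m\times m$. On the coordinates $Z_j$, its eigenvalues lie in $[c,1]$. Read row $j$ of the last display on these coordinates, where $\Delta$ vanishes. Writing $G_j^\top$ for row $j$ of $G$, we obtain
\begin{equation}\label{Gj}
G_j=H_jA^\top\lambda_j+f_j,\qquad\sum_j\|f_j\|_2\lesssim|G_\Sc|_1+|D|_1\lesssim1.
\end{equation}
Since $\sum_j\lambda_jG_j^\top=\Lambda^\top Y\Lambda$ is bounded, so is
\[
\Gc(A):=A+\sum_j\lambda_j\lambda_j^\top AH_j.
\]
The linear operator $\Gc$ on $\Rb^{m\times m}$ is symmetric. Row $j$ contributes to its entry $((l,k),(l',k'))$ only if $j\in(\Sc_l\setminus\Sc_k)\cap(\Sc_{l'}\setminus\Sc_{k'})$. Furthermore, by Assumption \ref{a4}, every $A'$ satisfies
\[
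\langle A',\Gc(A')\rangle\gtrsim\sum_k\Big(\|A'_{\cdot k}\|_2^2+\sum_{j\notin\Sc_k}(\lambda_j^\top A'_{\cdot k})^2\Big)\gtrsim\sum_{l,k}(1+s_{lk})(A'_{lk})^2.
\]
Lemma \ref{graded}, with the weights $1+s_{lk}$, yields $|A_{lk}|\lesssim1/(1+s_{lk})$. By \eqref{Gj},
\[
|G|_1\lesssim1+\sum_k\sum_{j\notin\Sc_k}|\lambda_j^\top A_{\cdot k}|\lesssim1+\sum_{l,k}s_{lk}|A_{lk}|\lesssim1.
\]

\emph{Conclusion.} The second identity in \eqref{Yexp} and \eqref{B1} now give $|\Omega\Delta|_1\lesssim1$. The first identity gives the stated form of $Y$, with $\widetilde W=\Omega\Delta-D\Lambda+\frac12B^\top\Lambda^\top D\Lambda$.
\end{proof}

\begin{lemma}\label{suff}
\begin{itemize}
\item[(i)] Fix any support, and draw the non-zero loadings independently from a bounded non-degenerate law. For each $x>0$, Assumption \ref{a4} holds with probability at least $1-x$, with $c_R$ depending only on $x$, $m$ and the law.
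\item[(ii)] Suppose $\|\lambda_j^*\|_2\le\kappa$ and the non-zero loadings are at least a constant $\beta>0$ in absolute value. Let $n_l$ be the number of pure variables of factor $l$. If $|\Sc_l\cap\Sc_k|\le(1-c_0)n_l$ for all $k\ne l$, then Assumptions \ref{a4} and \ref{a5} hold, with constant $\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Consider the $n_U$ rows whose support is a given set $U\subseteq\{1,\dots,m\}$. Their second moment matrix is positive definite on $U$. With probability at least $1-2^{-m}x$, we therefore have $\|v\|_2^2+\sum_j(\lambda_j^{*\top}v)^2\ge c\,n_U\sum_{l\in U}v_l^2$ for all $v$, where $j$ runs over these rows. This follows from the law of large numbers if $n_U$ exceeds a constant, and from the term $\|v\|_2^2$ otherwise. It remains to sum over the sets $U$ that do not contain $k$.

(ii) We have $s_l\le mn_l$, so the pure rows alone give Assumption \ref{a4}. Let $R\in\mathcal O(m)$. By the expansion of $\det R$, its columns can be permuted so that $|R_{kk}|\ge1/m!$ for all $k$. Put $b=\beta/(2\,m!\,\kappa\sqrt m)$, $\tau=\beta b/2$ and $\mathcal A=\{(l,k):l\ne k,\ |R_{lk}|>b\}$. An entry $(j,k)\in\Sc$ satisfies $|(\Lambda^*R)_{jk}|\ge\beta/(2\,m!)>\tau$, unless $j\in\Sc_l$ for some $(l,k)\in\mathcal A$. Thus $\mathrm{lost}(R)\le\sum_{\mathcal A}|\Sc_l\cap\Sc_k|$, while the pure rows give $\mathrm{new}(R)\ge\sum_{\mathcal A}n_l$.
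\end{proof}

\section{Proofs}

We use the following standard criterion. Let $\wt\in\Bc(r_0)$ be a (strict) local minimizer of $\Lb$ along $\Hc$, and suppose that
\begin{equation}\label{kkt}
|\widehat\lambda_{jk}|>a\gamma\ \text{ on }\Sc,\qquad|\partial\Lb(\wt)/\partial\lambda_{jk}|<\gamma\ \text{ on }\Sc^c.
\end{equation}
Then $\wt$ is a (strict) local minimizer of \eqref{crit}. Indeed, near $\wt$, replacing a non-zero $\Lambda_{\Sc^c}$ by zero strictly decreases $\Lb^{\rm pen}$ because $\varphi'(0+)=\gamma$, and the penalty on $\Sc$ is constant.

On $\Bc(r_0)$, the matrix $\Sigma$ is block diagonal. Up to a constant, both losses split into the loss of the variables in $J$ and, for each $j\notin J$, a function of $\psi_j$. The only stationary point of that function is its minimizer $\wS_{jj}$.

\subsection{Proof of Theorem \ref{t1}}

Let $\wt$ minimize $\Lb$ on the compact set $\Bc(r_0)$. W.p.a.1, $\widehat\psi_j=\wS_{jj}$ for $j\notin J$. By Lemma \ref{dev}, $e=\|(\wS-\Sigma^*)_{JJ}\|_F$ is $O_p(s/\sqrt n)$. This is $o_p(1)$, since Assumption \ref{a3} makes $\gamma$ bounded.

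\medskip\noindent\textbf{\emph{Gaussian loss.}} Up to a constant, the loss of the block $J$ is $\sum_i(x_i-1-\log x_i)$, where the $x_i$ are the eigenvalues of $\Omega_{JJ}\wS_{JJ}$. It is $O(e^2)$ at $\theta^*$, and hence at $\wt$. Therefore $\|\widehat\Omega_{JJ}^{1/2}(\wS-\wSig)_{JJ}\widehat\Omega_{JJ}^{1/2}\|_F\lesssim e$. By \eqref{grad}, the derivatives with respect to the loadings are $O(e)$ in the rows $J$, and $O(\|\wS_{jJ}\|_2)=O(\sqrt s\,\eta)$ in a row $j\notin J$. They are thus uniformly $O_p(u_n)$.

\medskip\noindent\textbf{\emph{Least squares loss.}} Here $\|(\wS-\wSig)_{JJ}\|_F\le e$. Since $\|\wL\|_F\lesssim\sqrt s$, the derivatives are $O(\sqrt s\,e+s\eta)=O_p(\sqrt s\,u_n)$.

\medskip
In both cases $\wSig-\Sigma^*=O(e+\eta)$, so Lemma \ref{ident} gives $\|\wt-\theta^*\|_\infty\lesssim e+\eta=o_p(\gamma)$. W.p.a.1, $\wt$ is then relatively interior to $\Bc(r_0)$, has the right signs and satisfies \eqref{kkt}. \qed

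\subsection{Proof of Theorem \ref{t2}}

We work on the event where $\eta/\gamma$, and hence $\eta$, is below a small constant. It holds w.p.a.1 by Lemma \ref{dev}.

\medskip\noindent\textbf{\emph{Existence.}} Let $u=(\Delta,D)\in\Hc$ with $\theta=\theta^*+u\in\Bc(r_0)$, and put $\Upsilon(u)=\Ic_\theta^{-1}\nabla_\Hc\Lb(\theta)$. With $\dot\Sigma_u$ computed at $\theta$, we have exactly $\Sigma-\Sigma^*=\dot\Sigma_u-\Delta\Delta^\top$. Let $Y_i$ be the matrix of Lemma \ref{key} at $\theta$, in the original variables. By \eqref{grad},
\[
\Upsilon(u)_i=\langle Y_i,\Sigma-\wS\rangle=u_i-\langle Y_i,\wS-\Sigma^*+\Delta\Delta^\top\rangle.
\]
Hence, for a constant $C_1$,
\begin{equation}\label{fix}
\|\Upsilon(u)-u\|_\infty\le C_1(\eta+m\|u\|_\infty^2).
\end{equation}
Take $r=\min(r_0,1/(2mC_1))$, and suppose $2C_1\eta<r$. On the boundary of the cube $\|u\|_\infty\le r$, the right-hand side of \eqref{fix} is less than $r$. So $\Upsilon$ has Brouwer degree one on the cube, and it has a zero there. By \eqref{fix}, every zero in the cube satisfies $\|u\|_\infty\le2C_1\eta$.

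Let $\wt$ correspond to any such zero, and define
\[
N=\widehat\Omega(\wS-\wSig)\widehat\Omega,\qquad\Gamma=N\wL,\qquad K=\wL^\top N\wL.
\]
We have $\wS-\wSig=O(\eta)$. Stationarity and \eqref{B1} therefore give
\begin{equation}\label{NGK}
N_{jj}=0\ \text{ for all }j,\qquad\Gamma_\Sc=0,\qquad\|N\|_{\max}+\|\Gamma\|_{\max}+\|K\|_{\max}\lesssim\eta.
\end{equation}

\medskip\noindent\textbf{\emph{Positivity of the Hessian.}} Standardize at $\wt$ and drop the hats. Let $h=(\Delta,D)\in\Hc$ with $\Ic(h,h)=1$. Put $W=\Omega\Delta$, $A=B\Delta=\Lambda^\top W$ and $U=\Lambda V^{1/2}$, so that $\Delta=W+\Lambda A$. By \eqref{coer2}, the Frobenius norms of $W$, $A$, $D$ and $\Delta^\top\Omega\Delta$ are bounded, and $\|U\|_F\le\sqrt m$. Formula \eqref{hess} reads
\begin{align}
\tfrac12\nabla^2\Lb[h,h]=\tfrac12&+\langle K,\Delta^\top\Omega\Delta\rangle+2\langle\Gamma,DW\rangle-\langle DU,NDU\rangle\notag\\
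&-\langle\Delta V^{1/2},N\Delta V^{1/2}\rangle+2\langle DU,N\Delta V^{1/2}\rangle+2\langle\Gamma,\Delta A\rangle.\label{six}
\end{align}
We show that the six inner products are $O(\eta)$. For the first three, this follows from \eqref{NGK}, because $|DW|_1+|DU|_1\lesssim1$ by the Cauchy--Schwarz inequality.

For $j\notin\Sc_k$, we have $W_{jk}=-\lambda_j^\top A_{\cdot k}$. The identity $A=\Lambda^\top W$ then gives
\[
\Big(I_m+\sum_{j\notin\Sc_k}\lambda_j\lambda_j^\top\Big)A_{\cdot k}=\sum_{j\in\Sc_k}\lambda_jW_{jk}=O(\sqrt{s_k}).
\]
By \eqref{Vk}, $|A_{lk}|\lesssim\sqrt{s_k}/(1+s_{lk})$, so $\|W_{\cdot k}\|_1\lesssim\sqrt{s_k}+\sum_ls_{lk}|A_{lk}|\lesssim\sqrt{s_k}$. Row $k$ of $V^{1/2}$ has norm $V_{kk}^{1/2}\lesssim s_k^{-1/2}$, and therefore $|WV^{1/2}|_1\lesssim1$. Substituting $\Delta V^{1/2}=WV^{1/2}+\Lambda AV^{1/2}$ and using \eqref{NGK} bounds the fourth and fifth products.

For the sixth, Assumption \ref{a4} and $\sum_{j\notin\Sc_k}(\lambda_j^\top A_{\cdot k})^2\le\|W\|_F^2$ give
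\begin{equation}\label{Alk}
|A_{lk}|\lesssim(1+s_{lk})^{-1/2}.
\end{equation}
Since column $l$ of $\Delta$ is supported on $\Sc_l$,
\[
(\Gamma^\top\Delta)_{kl}=\sum_{j\in\Sc_l}\Gamma_{jk}W_{jl}+\sum_{i=1}^mA_{il}\sum_{j\in\Sc_l}\Gamma_{jk}\lambda_{ji}.
\]
Only the $s_{lk}$ rows of $\Sc_l\setminus\Sc_k$ contribute. Thus the first sum is $O(\eta\sqrt{s_{lk}})$, and the inner sum is $O(\eta s_{lk})$. The inner sum also equals $K_{ik}-\sum_{j\in\Sc_i\setminus\Sc_l}\Gamma_{jk}\lambda_{ji}=O(\eta(1+s_{il}))$. By the geometric mean of these two bounds, it is $O(\eta\sqrt{s_{lk}(1+s_{il})})$. Applying \eqref{Alk} twice, we get $(\Gamma^\top\Delta)_{kl}=O(\eta\sqrt{s_{lk}})$, and then $\langle\Gamma,\Delta A\rangle=\sum_{k,l}(\Gamma^\top\Delta)_{kl}A_{lk}=O(\eta)$.

The Hessian along $\Hc$ is therefore at least $(1-C\eta)\Ic$, which is positive definite.

\medskip\noindent\textbf{\emph{Uniqueness and parts (i)--(ii).}} At each zero, the Jacobian $\Ic^{-1}\nabla^2_\Hc\Lb$ of $\Upsilon$ has a positive determinant. Since the degree is one, the zero is unique. We have $\|\wt-\theta^*\|_\infty\le2C_1\eta$ and $\nabla_\Lambda\Lb(\wt)=-2\Gamma=O(\eta)$. Together with Assumption \ref{a3}, these bounds give the signs and \eqref{kkt}. This proves (i) and the first rate in (ii).

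The variables in $J$ satisfy Assumptions \ref{a2} and \ref{a4} by themselves. Applied to them, \eqref{fix} shows that their parameters are estimated with error $O(\eta_J)$. Hence $\|\wSig-\Sigma^*\|_F^2\lesssim s^2\eta_J^2+\sum_j(\wS_{jj}-\Sigma_{jj}^*)^2$, and Lemma \ref{dev} gives the other two rates.

\medskip\noindent\textbf{\emph{Linear expansion.}} Standardize at $\theta^*$, write $\Lambda=\Lambda^*$, and take $g=(\Delta,D)$, $Y$ and $\widetilde W$ from Lemma \ref{key} at $\theta^*$. The properties \eqref{NGK} remain true. The matrix $\widehat\Delta=\wL-\Lambda$ is $O(\eta)$ and supported on $\Sc$. Since $\wSig-\Sigma^*=\dot\Sigma_{\wt-\theta^*}+O(\eta^2)$ and $|Y|_1\lesssim1$,
\[
-(\Ic_{\theta^*}^{-1}\nabla_\Hc\Lb(\theta^*))_i=\langle Y,\wS-\Sigma^*\rangle=\wt_i-\theta_i^*+\langle Y,\wS-\wSig\rangle+O(\eta^2).
\]
We must show that $\langle Y,\wS-\wSig\rangle=O(\eta^2)$. By \eqref{NGK},
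\[
\wS-\wSig=\wSig N\wSig=N+\Gamma\Lambda^\top+\Lambda\Gamma^\top+\Lambda K\Lambda^\top+O(\eta^2).
\]
By \eqref{B1}, $|\widehat\Delta V|_1\lesssim\eta$, so $NB^\top=\Gamma V-N\widehat\Delta V=\Gamma V+O(\eta^2)$. Also, $\langle D,N\rangle=0$. With $Q=\widetilde WV+Y\Lambda$, which satisfies $|Q|_1\lesssim1$, we obtain
\begin{equation}\label{bah}
\langle Y,\wS-\wSig\rangle=2\langle Q,\Gamma\rangle+\langle\Lambda^\top Y\Lambda,K\rangle+O(\eta^2).
\end{equation}
Expanding the identity $\Sigma^*Y\Sigma^*=\dot\Sigma_g$ gives
\[
(Q-\Delta)\Lambda^\top+\Lambda(Q-\Delta)^\top+\Lambda(\Lambda^\top Y\Lambda)\Lambda^\top=0.
\]
As $\Lambda$ has full rank, $Q=\Delta+\Lambda A$ for a matrix $A$ with $A+A^\top=-\Lambda^\top Y\Lambda$. The rows $T$ show that $A$ is bounded. Hence $(I_m+\sum_{j\notin\Sc_k}\lambda_j\lambda_j^\top)A_{\cdot k}=A_{\cdot k}+\sum_{j\notin\Sc_k}\lambda_jQ_{jk}$ is bounded, and \eqref{Vk} gives $|A_{lk}|\lesssim1/(1+s_{lk})$. Since $\langle\Delta,\Gamma\rangle=0$ and $(\widehat\Delta^\top\Gamma)_{lk}=O(s_{lk}\eta^2)$,
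\[
\langle Q,\Gamma\rangle=\langle A,K-\widehat\Delta^\top\Gamma\rangle=\langle A,K\rangle+O(\eta^2).
\]
The matrix $K$ is symmetric, so the two main terms in \eqref{bah} cancel. The constants do not depend on $i$, which proves the expansion.

For independent Gaussian data, $\langle Y,\wS\rangle$ is the average of the variables $X_t^\top YX_t$. Their third absolute moments are bounded because $|Y|_1\lesssim1$. Their variance is $2\Ic(g,g)=2(\Ic^{-1})_{ii}\ge2/\Ic_{ii}\ge c$. Lyapunov's theorem and $\log(p)=o(\sqrt n)$ complete the proof of (iii).

\medskip\noindent\textbf{\emph{The GLS estimator.}} The matrix $\widehat H=\wL^\top\widehat\Psi^{-1}\wL$ is at least $cI_m$, hence at least $c\,\mathrm{diag}(s_k)$ by Assumption \ref{a4}. Lemma \ref{graded} gives $|(\widehat H^{-1})_{kl}|\lesssim1/\max(s_k,s_l)$. Coordinate $l$ of $\widehat H(\widehat F_t-F_t)=\wL^\top\widehat\Psi^{-1}\{\eps_t-(\wL-\Lambda^*)F_t\}$ is
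\[
\sum_{j\in\Sc_l}\lambda_{jl}^*\eps_{t,j}/\psi_j^*+O\Big(\eta_J\sum_{j\in\Sc_l}(|\eps_{t,j}|+\|F_t\|_2)\Big).
\]
The errors are uncorrelated, so this is $O_p(\sqrt{s_l}+s_l\sqrt{\log(s)/n})$. Part (iv) follows. \qed

\subsection{Proof of Theorem \ref{t3}}

Assumption \ref{a5} with $R=I_m$ shows that at least $s$ entries of $\Lambda^*$ exceed $\tau$ in absolute value. So all the non-zero loadings do. Hence $\tau\le\kappa$, $s\gamma^2\to0$, and Assumption \ref{a3} holds for large $n$. A global minimizer exists, because $\Lb^{\rm pen}\ge\log\det\Sigma$, which is coercive on $\Theta$.

Standardize at $\wt$. We claim that, for some deterministic $\zeta=\zeta_n\to0$, w.p.a.1,
\begin{equation}\label{event}
\begin{gathered}
\eta\le\zeta\gamma,\qquad s\gamma^2\le\zeta,\qquad\Big(\sum_{j\notin J}\sum_k\Gamma_{jk}^4\Big)^{1/4}\le\zeta\sqrt\gamma,\\
|x^\top Nx|\le\zeta\|x\|_2(\gamma\|x\|_1+\|x\|_2)\quad\text{for all }x\in\Rb^p.
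\end{gathered}
\end{equation}
The first two bounds are immediate. For $j\notin J$, \eqref{B1} gives $|\Gamma_{jk}|\lesssim\sum_{i\in J}w_i|\wS_{ji}|$. By Jensen's inequality and Lemma \ref{dev}(ii), the sum of fourth powers is $O_p(p/n^2)=o_p(\gamma^2)$.

For the last bound, put $v=\widehat\Omega x$. Then $\|v\|_1\lesssim\|x\|_1$ and $\|v\|_2+\|\wL^\top v\|_2\lesssim\|x\|_2$. Since $\|\wL-\Lambda^*\|_F\lesssim\sqrt s\,\delta\lesssim1$, we also have $\|\Lambda^{*\top}v\|_2\lesssim\|x\|_2$. Now
\begin{align*}
x^\top Nx={}&v^\top(\wS_{\eps\eps}-\Psi^*)v+2v^\top\wS_{\eps F}\Lambda^{*\top}v+v^\top\Lambda^*(\wS_{FF}-I_m)\Lambda^{*\top}v\\
&-v^\top(\wL-\Lambda^*)(\wL+\Lambda^*)^\top v-v^\top(\widehat\Psi-\Psi^*)v.
\end{align*}
Lemma \ref{dev}(iii) controls the first term, and the others are $O(\delta\|x\|_1\|x\|_2)$. This proves \eqref{event}.

The rest of the proof is deterministic. Let $\theta$ be a global minimizer, and put $\Dc=\tr(\wSig\Omega)-\log\det(\wSig\Omega)-p\ge0$. The comparison with $\wt$ gives
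\begin{equation}\label{basic}
\Lb(\theta)-\Lb(\wt)+cP(\Lambda)\le Cs\gamma^2.
\end{equation}

\medskip\noindent\textbf{\emph{Step 1: localization.}} We have $\wS-\wSig=N+\Gamma\wL^\top+\wL\Gamma^\top+\wL K\wL^\top$. By \eqref{NGK}, $\langle\wS-\wSig,\widehat\Omega\rangle=\tr N+\langle\Gamma,\wL\rangle=0$. With $Q=\Omega\wL$, it follows that
\[
\Lb(\theta)-\Lb(\wt)=\Dc+\langle N,\Omega\rangle+2\langle\Gamma,Q\rangle+\langle K,\wL^\top\Omega\wL\rangle.
\]
Write $P=P(\Lambda)$ and $t=\tr(\wL^\top\Omega\wL)$. The inequality $x\le2(x-1-\log x)+2$ gives $t\le m\lambda_{\max}(\wSig\Omega)\lesssim1+\Dc$. The last inner product is $O(\zeta t)$.

Next, $\Omega=\Psi^{-1}-UU^\top$, where $U=\Psi^{-1}\Lambda(I_m+\Lambda^\top\Psi^{-1}\Lambda)^{-1/2}$. Since $\psi_j\ge c$, we have $\|U\|_F\lesssim1$, and row $j$ of $U$ is $O(\|\lambda_j\|_2)$. By \eqref{pen}, $\gamma|U|_1\lesssim P(U)+\|U\|_F^2\lesssim1+P$. As $N$ has a zero diagonal, \eqref{event} gives $|\langle N,\Omega\rangle|=|\tr(U^\top NU)|\lesssim\zeta(1+P)$.

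Finally, $\|Q\|_F\lesssim\sqrt t$. The set $J'=J\cup\{j:\|\lambda_j\|_\infty>\gamma\}$ has $O((1+P)/\gamma^2)$ elements. Its rows contribute $O(\eta\sqrt{|J'|t})=O(\zeta\sqrt{(1+P)t})$ to $\langle\Gamma,Q\rangle$. Let $Q'$ consist of the other rows. The identity $Q=\Psi^{-1}(\wL-\Lambda\Lambda^\top\Omega\wL)$ and the bound $\|\Lambda^\top\Omega\wL\|_F\le\sqrt t$ give $|Q'|_1\lesssim\sqrt t\,P/\gamma$. The entrywise $\ell_{4/3}$ norm of $Q'$ is thus at most $(|Q'|_1\|Q'\|_F)^{1/2}\lesssim\sqrt{tP/\gamma}$. By H\"older's inequality and \eqref{event}, these rows contribute $O(\zeta\sqrt{tP})$.

Inserting these bounds in \eqref{basic} gives $\Dc+P\lesssim\zeta(1+\Dc+P)$. Therefore $\Dc+P\lesssim\zeta$ and $t\lesssim1$.

\medskip\noindent\textbf{\emph{Step 2: second-order terms.}} Put $\Ec=\Dc+P(\Lambda_{\Sc^c})\lesssim\zeta$. In this step and the next, we prove
\begin{equation}\label{star}
\Lb(\theta)-\Lb(\wt)=\Dc+O(\zeta\Ec).
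\end{equation}
As $\Dc$ is small, Lemma \ref{coer} applies at $\wt$ with $z\lesssim\sqrt\Dc$. Write $\Lambda=(\wL+\Xi)A$, $\Phi=AA^\top$ and $D=\Psi-I_p$. The Frobenius norms of $\Xi$, $\Phi-I_m$ and $D$ are $O(\sqrt\Ec)$, and the entries of $A$, $A^{-1}$ and $\Lambda$ are bounded. Outside the rows $J$, $\Xi$ coincides with $\Lambda A^{-1}$. Hence
\[
\gamma|\Xi|_1\lesssim\gamma\sqrt s\,\|\Xi\|_F+P(\Lambda_{\Sc^c})+\|\Xi\|_F^2\lesssim\sqrt\Ec.
\]
By \eqref{NGK} and \eqref{event},
\begin{equation}\label{Xi}
N\Xi=O(\zeta\sqrt\Ec),\qquad\Gamma^\top\Xi=O(\zeta\sqrt\Ec),\qquad\Xi^\top N\Xi=O(\zeta\Ec).
\end{equation}
Write $Z=\Sigma-\wSig=\wL G_1^\top+\Xi G_2^\top+D$, with $G_2=(\wL+\Xi)\Phi$ and $G_1=G_2-\wL$. Since $t\lesssim1$, we have $\|\Omega^{1/2}G_1\|_F\lesssim\sqrt\Ec$ and $\|\Omega^{1/2}G_2\|_F\lesssim1$. Moreover,
\begin{align*}
\langle N,Z\Omega Z\rangle={}&\langle K,G_1^\top\Omega G_1\rangle+2\langle\Gamma^\top\Xi,G_1^\top\Omega G_2\rangle+\langle\Xi^\top N\Xi,G_2^\top\Omega G_2\rangle\\
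&+2\langle\Gamma,D\Omega G_1\rangle+2\langle N\Xi,D\Omega G_2\rangle-\langle DU,NDU\rangle.
\end{align*}
Each term is $O(\zeta\Ec)$, by \eqref{NGK}, \eqref{Xi} and the bound $|DG|_1\lesssim\|D\|_F\|G\|_F$ for $p\times m$ matrices $G$. Also, $\langle N,Z\rangle=\langle K,\Phi-I_m\rangle+2\langle\Gamma,\Xi\Phi\rangle+\langle\Xi^\top N\Xi,\Phi\rangle$. Thus \eqref{exact} and \eqref{Xi} give
\[
\Lb(\theta)-\Lb(\wt)=\Dc-\Tc+O(\zeta\Ec),\qquad\Tc=\langle K,\Phi-I_m\rangle+2\langle\Gamma,\Xi\rangle.
\]

\medskip\noindent\textbf{\emph{Step 3: first-order term.}} We show that $\Tc=O(\zeta\Ec)$, in two cases.

\emph{Case 1: $\|\Lambda_{\Sc^c}\|_{\max}\le\gamma$.} Then $\gamma|\Lambda_{\Sc^c}|_1\lesssim\Ec$ and $\Lambda_{\Sc^c}=O(\sqrt\Ec)$. Since $\wL A=\Lambda-\Xi A$, Lemma \ref{ident}(ii) applies. After sign changes, which leave $\Tc$ and $\Ec$ unchanged, $A_0=A-I_m$ is $O(\sqrt\Ec)$. Expanding $\langle\Gamma,\Lambda\rangle$ and using $\Gamma_\Sc=0$, we find
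\[
\Tc=2\langle\Gamma,\Lambda_{\Sc^c}\rangle-2\langle\Gamma,\Xi A_0\rangle+\langle K,A_0A_0^\top\rangle=O(\zeta\Ec).
\]

\emph{Case 2: $\|\Lambda_{\Sc^c}\|_{\max}>\gamma$.} Then $\gamma\lesssim\sqrt\Ec$, so $K=O(\zeta\sqrt\Ec)$ and $\langle K,\Phi-I_m\rangle=O(\zeta\Ec)$. It remains to bound $\langle\Gamma,\Xi\rangle$. For an $m\times m$ matrix $G$, let $\omega(G)=\max_{l,k}s_{lk}\min(G_{lk}^2,\gamma^2)$. We first show that $\omega(A)\lesssim\Ec$.

Fix $k$. For $j\notin\Sc_k$, put $y_j=\widehat\lambda_j^\top A_{\cdot k}=\lambda_{jk}-(\Xi A)_{jk}$. Then
\[
\sum_{j\notin\Sc_k}\min(y_j^2,\gamma^2)\le\nu\gamma^2,\qquad\text{where }\nu=C\Ec/\gamma^2\ge1.
\]
Let $L$ be a large constant. One of the $m+1$ intervals $(L^i\nu,L^{i+1}\nu]$, $0\le i\le m$, contains none of $s_{1k},\dots,s_{mk}$. Fix this $i$. Call $l$ large if $s_{lk}>L^{i+1}\nu$, and small otherwise. Let $v$ be $A_{\cdot k}$ with its small coordinates $l$ set to zero.

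Discard the rows $j\notin\Sc_k$ that satisfy $|y_j|>\gamma$ or belong to $\Sc_l$ for a small $l$. There are at most $(m+1)L^i\nu$ of them. On the remaining rows, $\widehat\lambda_j^\top v=y_j$ and $|y_j|\le\gamma$. Assumption \ref{a4} therefore gives
\[
c\sum_ls_{lk}v_l^2\le CL^i\nu\|v\|_2^2+\nu\gamma^2\le\frac CL\sum_ls_{lk}v_l^2+\nu\gamma^2.
\]
For $L\ge2C/c$, we get $s_{lk}A_{lk}^2\lesssim\Ec$ for every large $l$. For a small $l$, $s_{lk}\gamma^2\le L^m\nu\gamma^2\lesssim\Ec$. Thus $\omega(A)\lesssim\Ec$.

We have $\omega(I_m)=0$ and $s_{lk}\le s_{li}+s_{ik}$. For bounded matrices $G$ and $G'$, it follows that $\omega(G+G')+\omega(GG')\lesssim\omega(G)+\omega(G')$. By the Cayley--Hamilton theorem, $A^{-1}$ is a polynomial in $A$ with bounded coefficients. Hence $\omega(A^{-1})\lesssim\Ec$.

Split $A^{-1}=A'+A''$, where $A'$ keeps the entries of absolute value at most $\gamma$. Then $s_{lk}(A'_{lk})^2\lesssim\Ec$, and $s_{lk}\lesssim\Ec/\gamma^2$ whenever $A''_{lk}\ne0$. Since $\Xi=\Lambda A^{-1}-\wL$,
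\[
\langle\Gamma,\Xi\rangle=\langle\Lambda^\top\Gamma,A'\rangle+\langle\Gamma,E\rangle,\qquad E=(\Lambda A'')_{\Sc^c}=(\Xi-\Lambda A')_{\Sc^c}.
\]
The first term is $O(\zeta\Ec)$, because $\Lambda^\top\Gamma=A^\top(K+\Xi^\top\Gamma)=O(\zeta\sqrt\Ec)$ and $A'=O(\sqrt\Ec)$. Substituting $\Lambda=\Lambda_\Sc+\Lambda_{\Sc^c}$ in the two expressions of $E$ gives
\begin{align*}
P(E)&\lesssim\gamma^2\sum_{(l,k):A''_{lk}\ne0}s_{lk}+P(\Lambda_{\Sc^c})\lesssim\Ec,\\
\|E\|_F^2&\lesssim\|\Xi\|_F^2+\sum_{l,k}s_{lk}(A'_{lk})^2+\gamma^2\|\Lambda_{\Sc^c}\|_F^2\lesssim\Ec,
\end{align*}
where we used $\gamma^2x^2\lesssim\varphi(x)$ for bounded $x\ge0$. So $\gamma|E|_1\lesssim\Ec$, and $\langle\Gamma,E\rangle=O(\zeta\Ec)$. This proves \eqref{star}.

\medskip\noindent\textbf{\emph{Step 4: the rotation.}} By \eqref{basic} and \eqref{star}, $\Ec\lesssim s\gamma^2$. Return to the original variables. Lemma \ref{coer} gives $\Sigma-\Sigma^*=O(\sqrt s\,\gamma)$. By Lemma \ref{ident}, $\|\Lambda-\Lambda^*R\|_{\max}\lesssim\sqrt s\,\gamma=o(\tau)$ for some $R\in\mathcal O(m)$.

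Permute the columns of $\Lambda$ and $R$ as in Assumption \ref{a5}. The result is still a global minimizer, so \eqref{star} applies to it. Wherever $|(\Lambda^*R)_{jk}|>\tau$, we have $\varphi(|\lambda_{jk}|)=\bar\varphi$. Hence $P(\Lambda_{\Sc^c})\ge\bar\varphi\,\mathrm{new}(R)$, and
\[
P(\Lambda)-P(\wL)\ge P(\Lambda_{\Sc^c})-\bar\varphi\,\mathrm{lost}(R)\ge c_0P(\Lambda_{\Sc^c}).
\]
Adding \eqref{star} gives $0\ge\Lb^{\rm pen}(\theta)-\Lb^{\rm pen}(\wt)\ge(c-C\zeta)\Ec$. So $\Ec=0$, and $\Xi$ and $D$ vanish. By Case 1, $A=I_m$ up to signs. Conversely, the criterion is invariant under permutations and sign changes of the columns. \qed

\subsection{Proof of Theorem \ref{t4}}

\noindent\textbf{\emph{The assumptions.}} Assumptions \ref{a1}, \ref{a2} and \ref{a6} are immediate. The pure rows give Assumption \ref{a4}. Given $R\in\mathcal O(2)$, permute its columns so that $x=|R_{11}|\ge y=|R_{12}|$. Then $x\ge1/\sqrt2$, and no entry of a pure row is lost. A row $(1,1)$ loses at most one entry, and only if $x-y\le1/4$. In that case $y>1/4$, so $\mathrm{new}(R)=4q\ge2\,\mathrm{lost}(R)$. Assumption \ref{a5} thus holds with $c_0=1/2$.

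\medskip\noindent\textbf{\emph{Part (i).}} Let $\theta\in\Bc(r_1)$ and $j\notin J$. By \eqref{grad}, the derivative of the Gaussian loss in $\lambda_{j1}$ is $-2\psi_j^{-1}(\wS x)_j$, where $x=x(\theta)$ is the first column of $\Psi^{-1}\Lambda(I_2+\Lambda^\top\Psi^{-1}\Lambda)^{-1}$. For the least squares loss, it is $-4q(\wS x)_j$, where $x$ is the first column of $\Lambda/q$.

The matrix $q^{-1}(I_2+\Lambda^\top\Psi^{-1}\Lambda)$ is uniformly positive definite and Lipschitz in sup norm. In both cases, therefore, $x$ is supported on $J$, and $x^*=x(\theta^*)$ satisfies
\[
\|x-x^*\|_1\lesssim r_1,\qquad\|x^*\|_1\lesssim1,\qquad x^{*\top}\Sigma^*x^*\ge c.
\]
Given the variables in $J$, the $(\wS x^*)_j$ for $j\notin J$ are independent $\mathcal N(0,x^{*\top}\wS x^*/n)$. Their maximum thus exceeds $c\delta$ w.p.a.1. By Lemma \ref{dev}, $\max_{j\notin J}(\wS x)_j\ge(c-Cr_1)\delta$ uniformly on $\Bc(r_1)$. For small $r_1$, some derivative at a zero loading then exceeds $\gamma$ in absolute value. This is impossible at a local minimizer.

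\medskip\noindent\textbf{\emph{Part (ii).}} By part (i) and a subsequence argument, we may assume that $\gamma/\delta$ is bounded away from zero. Then $n\gamma^2\to\infty$. Let $\widetilde\Psi$ be the diagonal part of $\wS_{\eps\eps}$, and put $L_0=\log\det\widetilde\Psi+p+2\log q$.

We first bound the criterion from below on $\Bc(r_1)$. Write $\Omega=\Psi^{-1}-UU^\top$ as above, and put $t=\tr(\Lambda^{*\top}\Omega\Lambda^*)$. Both $U$ and $\Omega\Lambda^*$ vanish outside the rows $J$. W.p.a.1, $\wS_{FF}\succeq I_2/2$, and then
\[
\tr(\wS\Omega)\ge\tr(\widetilde\Psi\Psi^{-1})-C\|(\wS_{\eps\eps})_{JJ}\|_s-C\sqrt t\,\|(\wS_{\eps F})_J\|_F+t/2.
\]
For Gaussian data, $\|(\wS_{\eps\eps})_{JJ}\|_s=O_p(1+q/n)$ and $\|(\wS_{\eps F})_J\|_F^2=O_p(q/n)$. In addition, $\det\Sigma\ge cq^2\det\Psi$. Minimizing over $t$ and $\Psi$, we obtain
\begin{equation}\label{low}
\inf_{\Bc(r_1)}\Lb^{\rm pen}\ge L_0+8q\bar\varphi-O_p(1+q/n).
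\end{equation}
We now exhibit parameters with a smaller value, using \eqref{var} with $\Psi=\widetilde\Psi$.

Suppose $s\gamma^2\to\infty$. Take $\Lambda=\Lambda^*A$ and $f_t=A^{-1}F_t$, with $A=\left(\begin{smallmatrix}1&0\\-1&1\end{smallmatrix}\right)$. The three types of rows become $(1,0)$, $(-1,1)$ and $(0,1)$, so $\Lambda$ has $7q$ non-zero entries. Hence $\Lb^{\rm pen}\le L_0+7q\bar\varphi+O_p(1)$. This is below \eqref{low} w.p.a.1, because $q\gamma^2/(1+q/n)\to\infty$.

Suppose $\gamma=o(\sqrt p/n)$, so that $n\gamma^2=o(p/n)$ and $p/n\to\infty$. Let $G$ be $\wS_{\eps F}$ with the rows $J$ set to zero. Given the factors, its other rows $g_j^\top$ are independent $\mathcal N(0,\wS_{FF}/n)$. Thus $\|G\|_F^2=(2+o_p(1))p/n$, and $|G|_1\le3p/\sqrt n$ w.p.a.1. Take
\[
b=1/(3\gamma\sqrt n)\le1,\qquad\Lambda=b(\Lambda^*+G),\qquad f_t=F_t/b.
\]
The mean squared residual of variable $j$ is $\widetilde\psi_j-2\|g_j\|_2^2+g_j^\top\wS_{FF}g_j$. By \eqref{var}, w.p.a.1,
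\[
\Lb\le L_0-(2+o_p(1))\frac pn+27n\gamma^2+2\log\Big(C+C\frac pn\Big).
\]
Moreover, $P(\Lambda)\le8q\bar\varphi+\gamma b|G|_1\le8q\bar\varphi+p/n$. So $\Lb^{\rm pen}\le L_0+8q\bar\varphi-(1+o_p(1))p/n$. This is below \eqref{low} w.p.a.1, because $q=o(p)$.

Both competitors contain a triangular block with a positive diagonal, so the conclusion also holds under the restriction of PT. \qed

\section{Derivative formulas}

The gradients of the two losses, also given in Appendix C of PT, are
\begin{equation}\label{grad}
\nabla\Lb[h]=\langle G,\dot\Sigma_h\rangle,\qquad\nabla_\Lambda\Lb=2G\Lambda,
\end{equation}
with $G=\Omega(\Sigma-\wS)\Omega$ for the Gaussian loss and $G=2(\Sigma-\wS)$ for the least squares loss.

Consider the Gaussian loss, and let $Z=\Sigma-\wSig$, with $N$ and $\Dc$ as above. We have $\Lb(\theta)-\Lb(\wt)=\Dc+\langle\wS-\wSig,\Omega-\widehat\Omega\rangle$. The resolvent identity $\Omega-\widehat\Omega=-\widehat\Omega Z\widehat\Omega+\widehat\Omega Z\Omega Z\widehat\Omega$ then gives
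\begin{equation}\label{exact}
\Lb(\theta)-\Lb(\wt)=\Dc-\langle N,Z\rangle+\langle N,Z\Omega Z\rangle.
\end{equation}
For $\theta=\wt+th$, we have $Z=t\dot\Sigma_h+t^2\Delta\Delta^\top$ and $\Dc=t^2\Ic(h,h)/2+o(t^2)$. The coefficient of $t^2$ is therefore
\begin{equation}\label{hess}
\tfrac12\nabla^2\Lb(\wt)[h,h]=\tfrac12\Ic(h,h)+\langle N,\dot\Sigma_h\widehat\Omega\dot\Sigma_h-\Delta\Delta^\top\rangle.
\end{equation}
To obtain \eqref{six}, expand the product at the standardized point, and use $\Delta M\Delta^\top-\Delta\Delta^\top=-\Delta V\Delta^\top$, $\Omega=I_p-UU^\top$ and $N_{jj}=0$.

Finally, $x^\top\Omega x=\min_f\{(x-\Lambda f)^\top\Psi^{-1}(x-\Lambda f)+\|f\|_2^2\}$. Hence, for any $f_1,\dots,f_n\in\Rb^m$,
\begin{equation}\label{var}
\Lb(\theta)\le\log\det\Psi+\log\det(I_m+\Lambda^\top\Psi^{-1}\Lambda)+\frac1n\sum_{t=1}^n\Big(\|\Psi^{-1/2}(X_t-\Lambda f_t)\|_2^2+\|f_t\|_2^2\Big).
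\end{equation}

\renewcommand{\refname}{Additional reference for the Appendices}
\end{document}
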